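# Certifying Clusterings of Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how good a $k$-Median clustering can be *proved* to be by an algorithm that scans $n$ points of a metric space and learns distances only between points it holds in memory. Let the memory be $\tilde O(k(n/k)^\gamma)$ for a constant $\gamma\in(0,1)$, with $k\le n^{1-\Omega(1)}$ and polynomial aspect ratio. When the optimum may use any points of the space, the threshold is exactly $2\lceil 1/\gamma\rceil$. A zero-error randomized algorithm comes within $\epsilon$ of this ratio in two passes and time exponential in $\tilde O(k)$. One pass and polynomial time suffice if it may output $\tilde O(k)$ centers. On one explicit stream, no smaller constant can be certified in $n^{o(1)}$ passes, even with the help of an all-powerful prover. When the optimum must use input points, the threshold lies between $2\lceil 1/\gamma\rceil-1$ and $2\lceil 1/\gamma\rceil$. With random access, in contrast, $\tilde O(nk)$ distances always certify a ratio of $2+\epsilon$.

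## 1 Introduction

A streaming algorithm discards almost all of its input, so any evidence that its answer is good must be collected during the scan. For the $k$-Center problem this is easy. Guha, Mishra, Motwani and O'Callaghan [16] point out that $k+1$ well-separated points witness a lower bound on the optimum. They also assert, informally, that $k$-Median has no comparable witness.

The algorithms known for $k$-Median in general metrics reflect this difference. The deterministic algorithm of [16] is always right, but with memory $n^\gamma$ its approximation ratio is $2^{O(1/\gamma)}$. Later algorithms reach a constant ratio with $k\,\mathrm{polylog}\,n$ memory, but they rely on sampling and can be wrong without noticing.

We turn the assertion of [16] into a theorem, and we determine the ratio that a scan can certify. The obstacle is neither the number of distances in a proof nor the difficulty of finding one. Short proofs always exist. However, on some streams every proof must compare many pairs of points that are far apart in the order of arrival.

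**Related Work on Data Streams** Charikar, O'Callaghan and Panigrahy [9] gave a Monte Carlo constant-factor algorithm that stores $O(k\log^2 n)$ points. Braverman, Lang, Levin and Rudoy [3] obtained the ratio $2+\epsilon$ with $\tilde O(k)$ centers. For $k$-Center, the algorithm of Charikar, Chekuri, Feder and Motwani [8] is deterministic and stores $O(k)$ points.

More is possible with Euclidean coordinates [12, 17], even deterministically [11]. Provers have been added to streams in [4], and for clustering in [14]. Those works use explicitly given inputs and randomized verifiers. We work in the general metric model of [16]. To our knowledge, $2^{O(1/\gamma)}$ is the best published ratio there for a one-pass algorithm that never errs.

**Related Work on Clustering** The closest results concern deterministic algorithms with random access. For $k=1$, Chang showed that $O(n^{1+1/h})$ distance queries give the ratio $2h$ [6], and that no smaller constant is possible with $o(n^{1+1/(h-1)})$ queries [5]. For general $k$, Costa and Farokhnejad [13] obtain the ratio $O(\log(n/k))$ in time $\tilde O(nk)$, together with a lower bound of $\Omega(\log n/(\log k+\log\log n))$.

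Both lower bounds come from adversaries that build the metric in response to the queries. Neither extends to zero-error algorithms: for $k=1$, Chang [7] gives a Las Vegas $(2+\epsilon)$-approximation with linearly many queries.

We borrow several ideas. The hierarchy of blocks is from [16]. An additive loss per level, obtained by evaluating candidate centers on the original points, appears in [6, 13], where the points can be revisited. Our online selection rule adapts the fractional covering and rounding method of Alon, Awerbuch, Azar, Buchbinder and Naor [1]. Our lower bound shares with [5] the idea of a hidden center that is close to every lightly examined point.

**Our Results** Section 2 defines proofs of quality. It shows that every input has a proof of ratio $2+\epsilon$ consisting of $\tilde O(nk)$ distances.

Sections 3 and 4 give zero-error algorithms with memory $\tilde O(k(n/k)^{1/H})$, for any integer $H=O(\log n)$. They achieve:

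- ratio $2H+\epsilon$ in one pass, with $\tilde O(k)$ centers, in polynomial time;
- ratio $O(H)$ in one pass, with $k$ centers, in polynomial time;
- ratio $2H+\epsilon$ in two passes, with $k$ centers, in time exponential in $\tilde O(k)$.

Section 5 proves the matching lower bound. It concerns a single stream, in which distance is roughly the logarithm of the separation in time. The bound applies to every schedule for storing points, even one chosen with full knowledge of the metric. This gives the threshold $2\lceil1/\gamma\rceil$ under the assumptions stated in the abstract (Theorem 5.2).

More generally, with $p$ passes and $s$ stored points the best certifiable ratio is
$$\Theta\Big(1+\frac{\log(n/k)}{\log(ps/k)}\Big),$$
provided $ps\ge k\,\mathrm{polylog}\,n$ and the aspect ratio is at most $n$ (Theorem 5.3). We also deduce that no one-pass algorithm with bounded memory, even a randomized one that may err, can maintain a constant-factor solution forever (Theorem 5.4).

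Two constants remain undetermined. If the optimum is restricted to input points, our bounds are $2H-1$ and $2H$. For one pass and exactly $k$ centers, against the unrestricted optimum, they are $2H$ and $6H-4$.

## 2 Proofs of Quality

### 2.1 The Model

The input is a sequence $X$ of $n$ points of a metric space, with repetitions allowed. Nonzero distances between stream points lie in $[1,\Delta]$, and the algorithm knows $n$ and $\Delta$. For a weighted set $Y$, write
$$\mathrm{cost}(Y,Z)=\sum_{y\in Y}w_y\,d(y,Z).$$
Stream points have weight 1. Let $\mathrm{OPT}$ be the infimum of $\mathrm{cost}(X,Z)$ over sets $Z$ of at most $k$ points of the space. The *discrete optimum* restricts $Z$ to stream points. Algorithms always output stream points.

We use one standard fact [16, Theorem 2.1]: for every weighted $Y$ and every $Z$, some subset of $Y$ of size at most $|Z|$ has cost at most $2\,\mathrm{cost}(Y,Z)$.

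A point can be picked up only when a scan reaches it. A distance can be queried only while both points are held. *Memory* is the number of points held. Our algorithms also use only $\tilde O(1)$ words per unit of memory, while our lower bounds allow unlimited working storage and time. Queries and real arithmetic, including $\exp$ and $\log$, have unit cost. The notation $\tilde O$ hides factors polynomial in $\log(n\Delta)$ and $1/\epsilon$, where $0<\epsilon<1$.

**Definition** A set $E$ of pairs of stream positions is a *proof of ratio $\alpha$* for a set $C$ of positions if $C$ is an $\alpha$-approximation on every input that agrees with the given one on the distances in $E$. The set $E$ is *$(p,s)$-scannable* if some schedule with $p$ passes and memory $s$ holds the two ends of each pair at a common moment.

An algorithm is *zero-error* if, on every input and for every outcome of its coins, any answer it gives meets its guarantee. Our algorithms always answer, and they obey their memory and time bounds with probability at least $1-1/n$. Stopping them when a bound is exceeded gives the usual Las Vegas form.

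**Lemma 2.1** *If a run of a zero-error $\alpha$-approximation algorithm uses $p$ passes and memory $s$ and gives an answer, then its queries form a $(p,s)$-scannable proof of ratio $\alpha$ for that answer.*

**Proof:** On any input with the same answers to these queries, the same coins produce the same run and the same output. The guarantee holds on that input too. $\Box$

The lemma also covers deterministic algorithms. It covers deterministic verifiers advised by a prover as well, since the advice can play the part of the coins.

### 2.2 Proofs with Random Access

Let $Y$ be a weighted set of stream points and let $R\subseteq X$. An *$\epsilon$-coreset for $(Y,R)$* is a reweighted subset of $Y$ that preserves $\mathrm{cost}(Y,Z)$ within a factor $1\pm\epsilon$ for every nonempty $Z\subseteq R$ with $|Z|\le k$. The next lemma is a version of known sampling results [10, 15]. We prove it in the form we need.

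**Lemma 2.2** *There are probabilities $\pi_y$ with $\sum_y\pi_y=\tilde O(k)$, computable from the distances within $Y\cup R$, with the following property. Keep each $y$ independently with any probability $\pi'_y\ge\pi_y$, and give it weight $w_y/\pi'_y$. The result is an $\epsilon$-coreset for $(Y,R)$ with probability at least $1-n^{-4}$.*

**Proof:** Let $Z^*\subseteq R$ be a best set of at most $k$ centers for $Y$, and let $L$ be its cost. Group the points by their nearest center in $Z^*$ and by $\lceil\log_2 d(y,Z^*)\rceil$. Points at distance zero form groups of their own. There are $O(k\log 2\Delta)$ groups, and the group $G$ of $y$ has diameter at most $4d(y,Z^*)$. For a large constant $c$, put
$$\pi_y=\min\Big\{1,\ \frac{c\ln n}{\epsilon^2}\Big(\frac{k\,w_y\,d(y,Z^*)}{L}+\frac{w_y}{w(G)}\Big)\Big\},$$
omitting the first fraction inside the parentheses if $L=0$. These sum to $\tilde O(k)$. By Chernoff bounds, all group weights are preserved within $1\pm\epsilon/2$, except with probability $n^{-5}$.

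Fix $Z$. Write $d(y,Z)=b_G+g(y)$, where $b_G=\min_{y'\in G}d(y',Z)$. Then $0\le g(y)\le4d(y,Z^*)$. Consider the sampled estimate of $\sum_y w_yg(y)$. Its mean is at most $\mathrm{cost}(Y,Z)$. Each of its random summands is at most $4\epsilon^2L/(ck\ln n)$, and $L\le \mathrm{cost}(Y,Z)$. It therefore errs by more than $(\epsilon/2)\,\mathrm{cost}(Y,Z)$ with probability at most $n^{-k-5}$.

The estimate of $\sum_G w(G)b_G$ also errs by at most $(\epsilon/2)\,\mathrm{cost}(Y,Z)$. A union bound over the at most $n^k$ sets $Z$ finishes the proof. $\Box$

**Theorem 2.3** *On every input, an optimal discrete solution has a proof of ratio $2+\epsilon$ with $\tilde O(nk)$ pairs.*

**Proof:** Let $C$ be the solution and $V$ its cost. We may assume $\epsilon\ge n^{-1/2}$, since otherwise we can take all pairs. We may also assume $V>0$, since otherwise $X\times C$ is a proof.

Apply Lemma 2.2 with $Y=R=X$ and $\pi'_x=\max\{\pi_x,k/n\}$. Draw $T=\Theta(\epsilon^{-2}(n/k)\log n)$ independent samples $Y_1,\dots,Y_T$. With positive probability, each is an $\epsilon$-coreset of size $\tilde O(k)$, and each point has average weight at most $1+\epsilon$ over the samples. Fix such samples. Let $E$ consist of $X\times C$ and all pairs inside each $Y_j$. Then $|E|=\tilde O(nk)$.

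Take any input that agrees on $E$, and write $\mathrm{cost}'$ for its costs. Then $\mathrm{cost}'(X,C)=V$. For every set $Z$ of at most $k$ points,
$$(1+\epsilon)\,\mathrm{cost}'(X,Z)\ \ge\ \frac1T\sum_j\mathrm{cost}'(Y_j,Z)\ \ge\ \frac1{2T}\sum_j\ \min_{C_j\subseteq Y_j,\,|C_j|\le k}\mathrm{cost}'(Y_j,C_j).$$
Each minimum depends only on $E$, so it is at least $(1-\epsilon)V$. Rescaling $\epsilon$ gives the theorem. $\Box$

The pieces of this proof are spread over the whole stream. Section 5 shows that this cannot be avoided.

## 3 Selecting Centers Online

The multi-level algorithm of [16] replaces points by weighted centers and clusters those centers again, which multiplies the error at each level. We want instead to judge candidate centers by their distances to the original points. In a stream, a candidate can be compared only with points that come after it. This leads to the following online problem.

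*Candidates* and *clients* arrive in an interleaved sequence, at most $n$ of each, starting with a candidate. We may *open* a candidate at any time after it arrives. Each client $x$ must be assigned at once to an open candidate, at a distance that we call $u(x)$. For a set $A$ of candidates, let $A_x$ be its members that arrive before $x$, and put
$$\Phi(A)=\sum_x d(x,A_x).$$
We compete with all sets $A$ of size at most $m$. Let $0<\eta\le1/4$ and $\tau=6\ln n$.

**Algorithm Select$(m,\eta)$**

The algorithm keeps a total $P$, initially 0. Each candidate $v$ has a load $L_v$, initially 0, and an independent threshold $\theta_v$ drawn uniformly from $(0,1]$. Its *mass* is $\mu_v=((n+1)^{L_v}-1)/n$. When a client $x$ arrives:

1. Set $f=\eta(1+P)/m$. For $t\ge0$, let $L_v(t)=L_v+(t-d(x,v))^+/f$, and let $\mu_v(t)$ be the corresponding mass.
2. Let the *price* $t_x$ be the least $t\ge0$ with $\sum_{v:\,d(x,v)\le t}\mu_v(t)\ge1$.
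3. Replace each $L_v$ by $L_v(t_x)$, and add $t_x$ to $P$.
4. Open every $v$ with $\tau\mu_v\ge\theta_v$. If no open candidate lies within $t_x$ of $x$, open the nearest candidate.
5. Assign $x$ to the nearest open candidate.

The sum in Step 2 is nondecreasing, right-continuous and unbounded, so $t_x$ exists. Between consecutive values of $d(x,v)$ the sum is an affine function of $(n+1)^{t/f}$. Hence $t_x$ can be found by sorting, in $O(\log n)$ time per candidate.

The thresholds do not affect the prices, loads or masses. They affect only which candidates are opened, and $u(x)\le t_x$ always holds.

**Lemma 3.1** *For every outcome of the thresholds and every $A$ with $|A|\le m$, we have $\sum_xu(x)\le(1+3\eta)\Phi(A)$.*

**Proof:** The load of $v$ grows only when $d(x,v)<t_x$. In that case $\mu_v(t)<1$ for all $t\in[d(x,v),t_x)$, so $L_v(t_x)\le1$ by continuity. Thus loads never exceed 1.

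Let $P$ now denote the final total. Every value of $f$ is at most $\eta(1+P)/m$. So each candidate $v$ satisfies
$$\sum_{x\text{ after }v}(t_x-d(x,v))^+\le\eta(1+P)/m.$$
Assume $\Phi(A)$ is finite, and sum the inequality $t_x\le d(x,A_x)+\sum_{v\in A_x}(t_x-d(x,v))^+$ over all clients. This gives $P\le\Phi(A)+\eta(1+P)$, that is,
$$P\le\frac{\Phi(A)+\eta}{1-\eta}.\tag{1}$$
If $\Phi(A)=0$, then $P<1$, and so every $u(x)$ is zero. Otherwise $\Phi(A)\ge1$, and (1) is at most $(1+3\eta)\Phi(A)$. $\Box$

**Lemma 3.2** *With probability at least $1-n^{-4}$, Select opens $O(m\eta^{-1}\log^2n\log(n\Delta))$ candidates.*

**Proof:** We first bound the total mass. While a client is processed and $t<t_x$, the total mass grows at rate
$$\frac{\ln(n+1)}{f}\sum_{v:\,d(x,v)<t}\Big(\mu_v(t)+\frac1n\Big)\le\frac{2\ln(n+1)}f .$$
The increase caused by one client is also at most 1, because the candidates with $d(x,v)<t_x$ end with total mass at most 1.

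Put $\beta=2m\ln(n+1)/\eta$, and let $P$ be the total before $x$. The increase is then at most
$$\beta\min\Big\{1,\frac{t_x}{1+P}\Big\}\le\beta\log_2\frac{1+P+t_x}{1+P}.$$
These bounds telescope. Applying (1) to the first candidate alone shows that the final total is at most $2n\Delta$. So the final mass is at most $\beta\log_2(1+2n\Delta)$.

The candidates with $\tau\mu_v\ge\theta_v$ at the end are determined by independent events. By a Chernoff bound, their number is at most $2\tau\beta\log_2(1+2n\Delta)$, except with probability $n^{-6}$.

Finally, the candidates within $t_x$ of a client $x$ have mass at least 1. The probability that none of them passes its threshold is at most $e^{-\tau}=n^{-6}$. Thus, except with probability $n^{-5}$, the second rule of Step 4 is never used. $\Box$

## 4 Zero-Error Clustering of Data Streams

### 4.1 The Multi-Level Algorithm

Fix an integer $H\ge1$ with $H=O(\log n)$. Set
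$$q=\lceil(n/k)^{1/H}\rceil,\qquad \eta=\frac{\epsilon}{20H^2},\qquad m=k\big(2+\lceil\log_{1+\eta}(4\Delta/\eta)\rceil\big).$$
For $0\le i\le H$, cut the stream into *level-$i$ blocks* of $kq^i$ consecutive points. The last block may be shorter. There is a single block at level $H$.

**Algorithm Certified-Stream$(H)$**

Each block of level $i\ge1$ runs its own copy of Select$(m,\eta)$. The candidates it opens are called *level-$i$ centers*. When a point $x$ arrives:

1. Declare $x$ a level-0 center, assigned to itself at distance $u_0(x)=0$.
2. For $i=1,\dots,H$, give the current level-$i$ copy all newly created level-$(i-1)$ centers as candidates. Then give it $x$ as a client. Let $u_i(x)$ be the assignment distance.
3. When a block of level less than $H$ ends, delete its copy of Select. Keep a point as long as it is a candidate of some remaining copy.

Let $U_i=\sum_{x\in X}u_i(x)$.

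**Lemma 4.1** *For every outcome of the coins and every $i\le H$, we have $U_i\le(2i+\epsilon)\,\mathrm{OPT}$.*

**Proof:** Fix a set $Z$ of at most $k$ points of the space, and fix a block of level $i\ge1$. For each $z\in Z$, build a *chain* of this block's candidates as follows. Begin with the first candidate. Append a later candidate whenever its distance to $z$ is less than $1/(1+\eta)$ times that of the last element of the chain.

Suppose $v$ is followed by $v'$ in the chain. They are different points of the space, so
$$1\le d(v,v')\le2d(v,z),\qquad \Delta\ge d(v,z)-d(v',z)\ge\frac{\eta}{1+\eta}\,d(v,z).$$
Thus every element except the last has its distance to $z$ in $[1/2,\,2\Delta/\eta]$. It follows that the union $A$ of the chains has at most $m$ elements.

Let $x$ be a client of the block, with nearest point $z\in Z$. Its level-$(i-1)$ center is already a candidate, and lies within $u_{i-1}(x)+d(x,z)$ of $z$. The current last element of the chain of $z$ is within $1+\eta$ times this distance of $z$. Hence
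$$d(x,A_x)\le(1+\eta)\big(u_{i-1}(x)+2d(x,Z)\big).\tag{2}$$
Apply Lemma 3.1 and sum over the blocks. We obtain
$$U_i\le(1+5\eta)\big(U_{i-1}+2\,\mathrm{cost}(X,Z)\big).$$
Since $U_0=0$, induction gives $U_i\le2i(1+5\eta)^i\,\mathrm{cost}(X,Z)$. Finally, $2i(1+5\eta)^i\le2i+20\eta H^2=2i+\epsilon$. $\Box$

The chains exist only in the analysis. The algorithm never needs to see $Z$, which is why its guarantee holds in every metric consistent with its queries.

**Theorem 4.2** *There are one-pass zero-error algorithms with memory $s=\tilde O(k(n/k)^{1/H})$ that output*

*(a) $\tilde O(k)$ centers with ratio $2H+\epsilon$, in time $\tilde O(ns)$;*

*(b) $k$ centers with ratio $O(H)$, in time $\tilde O(ns)$;*

*(c) $k$ centers with ratio $6H-4+\epsilon$, in time $n^{O(k)}$.*

**Proof:** The input of each copy of Select depends only on the coins of lower levels. By Lemma 3.2 and a union bound, with probability at least $1-1/n$ every copy opens $\tilde O(k)$ candidates. Each of the $H$ active copies then has $\tilde O(kq)$ candidates. This gives the memory bound, and the time per point is $\tilde O(s)$.

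For (a), output the level-$H$ centers. Their cost is at most $U_H$.

For (b) and (c), let $R$ be the set of all level-$(H-1)$ centers. They are all in memory at the end, as candidates of the top level. Weight each by the number of points assigned to it at level $H-1$. For every set $C$,
$$|\mathrm{cost}(X,C)-\mathrm{cost}(R,C)|\le U_{H-1}.$$
So some $k$ points of $R$ have cost at most $2(\mathrm{OPT}+U_{H-1})$ on $R$. Exhaustive search finds such points. Their cost on $X$ is at most $3U_{H-1}+2\,\mathrm{OPT}$, which gives (c) after rescaling $\epsilon$.

For (b), replace the search by the algorithm of Mettu and Plaxton [18]. It is deterministic and gives a constant-factor approximation for weighted metric $k$-Median in time $\tilde O(|R|^2)$. $\Box$

### 4.2 A Second Pass

A second pass lets us choose exactly $k$ centers at no further loss.

**Theorem 4.3** *There is a two-pass zero-error algorithm with memory $\tilde O(k(n/k)^{1/H})$ that outputs $k$ centers with ratio $2H+\epsilon$, in time exponential in $\tilde O(k)$.*

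**Proof:** The first pass computes the set $R$ above. Given $Z$, replace each $z\in Z$ by its nearest point in $R$, and call the result $C_Z$. If $z$ is the point of $Z$ nearest to $x$, then
$$d(x,C_Z)\le d(x,z)+d(z,R)\le2d(x,Z)+u_{H-1}(x).$$
By Lemma 4.1, the best $k$ centers in $R$ cost at most $(2H+\epsilon)\,\mathrm{OPT}$.

The second pass keeps $R$ and builds a coreset for $(X,R)$ by merge-and-reduce [2, 17]. That is, we summarize consecutive pieces of the stream along a binary tree, replacing the union of two sibling summaries by an $\epsilon'$-coreset. Here $\epsilon'=\epsilon/(H\lceil\log_2n\rceil)$.

Each reduction can be done with certainty. By Lemma 2.2, some subset of size $\tilde O(k)$, with the weights $w_y/\pi_y$, is a valid coreset. Since $R$ is in memory, we can enumerate these subsets and test each against all choices of at most $k$ centers from $R$.

The final summary preserves all these costs within $1\pm O(\epsilon/H)$. We output the best $k$ centers of $R$ for this summary, and rescale $\epsilon$. $\Box$

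## 5 Lower Bounds and Thresholds

### 5.1 A Stream with No Succinct Proof

Fix integers $q\ge2$ and $H\ge2$, and let $D\in\{2H-1,2H\}$. Put $N=\lfloor n/k\rfloor$. Deal the first $kN$ stream positions in rotation into $k$ *strands* of $N$ points each. The *gap* between the $i$th and $j$th points of a strand is $\min\{|i-j|,\,N-|i-j|\}$. Define
$$\mathrm{lev}(g)=\min\{j\ge1:\ g\le q^j\}.$$
For distinct points of the same strand, set
$$d(x,y)=\min\{2\,\mathrm{lev}(\mathrm{gap}(x,y)),\ D\}.$$
All other pairs of distinct points are at distance $D$.

This is a metric, because $q^i+q^j\le q^{i+j}$ for $i,j\ge1$. For $0\le j\le H-1$, at most $3q^j$ points lie within distance $2j$ of a given point.

**Theorem 5.1** *Let $E$ be a $(p,s)$-scannable set of pairs. Let $C$ be a nonempty set of at most $K$ stream points, where $K\ge k$. Put*
$$a=\frac{ps}{kq},\qquad b=\frac{Kq^{H-1}}{n}.$$
*There is a metric $d'$ with nonzero distances in $\{1,\dots,D\}$ that agrees with $d$ on $E$, and a set $Z$ of $k$ points, such that*
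$$\mathrm{cost}'(X,C)\ge D(1-3b)\,n,\qquad \mathrm{cost}'(X,Z)\le(1+36a+34Hb)\,n.$$
*If $D=2H-1$, the set $Z$ consists of stream points.*

**Proof:** We assign each point a level according to how long it is held. From the levels we derive a radius for each point, and we then insert in each strand a center at these radii.

*Levels.* View the passes as at most $pn$ steps of a head around a cycle of $n$ positions. Let $\ell(y)$ be the number of steps during which $y$ is held. Then $\sum_y\ell(y)\le pns$.

Suppose two points of a strand are held together. One of them, say $y$, was held while the head travelled from $y$ to the other point $x$. Hence $\ell(y)\ge k\cdot\mathrm{gap}(x,y)$.

Set $J(y)=H$ for $y\in C$, and $J(y)=\min\{H,\mathrm{lev}(\ell(y)/k)\}$ otherwise. Call a pair of points in a common strand *protected* if it belongs to $E$ or has an end in $C$. Every protected pair satisfies
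$$d(x,y)\le2\max\{J(x),J(y)\}.\tag{3}$$

*Radii.* For $x$ in a strand, define
$$r(x)=\max_{y\text{ in the strand of }x}\big(2J(y)-1-d(x,y)\big).$$
On each strand, $r$ is 1-Lipschitz for $d$. Its values are odd integers, with $1\le 2J(x)-1\le r(x)\le2H-1$. By (3), $r(x)+r(y)\ge d(x,y)$ for every protected pair.

We claim that $r$ is close to 1 on average. If $r(x)\ge2t+1$ with $t\ge1$, then $x$ is within distance $2(J(y)-1-t)$ of some $y$ with $J(y)\ge t+1$. Each such $y$ accounts for at most $3q^{J(y)-1-t}$ points $x$. Moreover, $q^{J(y)-1}<\ell(y)/k$ unless $y\in C$. Therefore
$$\#\{x:r(x)\ge2t+1\}\le3q^{-t}\Big(\frac{pns}{k}+Kq^{H-1}\Big).\tag{4}$$
Summing over $t\ge1$ gives
$$\sum_x(r(x)-1)\le(12a+6b)\,n.\tag{5}$$

*The new metric.* Suppose that on each strand $\rho$ is a nonnegative, integer-valued, 1-Lipschitz function that vanishes at no more than one point. Suppose also that
$$\rho(x)+\rho(y)\ge d(x,y)\quad\text{for all protected pairs.}\tag{6}$$
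Within a strand, define
$$d'(x,y)=\min\{d(x,y),\ \rho(x)+\rho(y)\}.$$
Leave all other distances equal to $D$.

Within a strand, the triangle inequality follows from the Lipschitz property, since $d(x,y)+\rho(y)+\rho(z)\ge\rho(x)+\rho(z)$. Any other triangle has two sides of length $D$, and no distance exceeds $D$. So $d'$ is a metric.

By (6), $d'$ agrees with $d$ on $E$ and on all pairs that meet $C$. At most $3Kq^{H-1}=3bn$ points are at distance less than $D$ from $C$. This proves the bound on $\mathrm{cost}'(X,C)$.

It remains to choose $\rho$ and $Z$. The fewer than $k$ points outside the strands contribute at most $kD\le2Hbn$ to the cost of any $Z$.

*The case $D=2H$.* Take $\rho=r$. For each strand, add to the space a point at distance $r(x)$ from each $x$ in that strand, and at distance $D$ from everything else. This extends the metric, because
$$|r(x)-r(y)|\le d'(x,y)\le r(x)+r(y)\qquad\text{and}\qquad r\le D.$$
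Let $Z$ consist of the $k$ new points. By (5), its cost is at most $(1+12a+6b+2Hb)n$.

*The case $D=2H-1$.* In each strand let $o$ be the first point that minimizes $r$, and put $o$ in $Z$.

If $r(o)\ge3$, take $\rho=r$ on this strand. Each of its points then has $d'(x,o)\le2r(x)\le3(r(x)-1)$.

If $r(o)=1$, let $B$ be the set of points of the strand with gap at most $2q^{H-1}$ from $o$, and define
$$\tilde r(x)=\max\{r(x),\,D-d(x,B)\},\qquad \rho(x)=\min\{d(x,o),\,\tilde r(x)\}.$$
This $\rho$ is 1-Lipschitz and vanishes only at $o$.

We check (6). If both minima are attained by the first term, it is the triangle inequality. If both are attained by the second, it follows from $\tilde r\ge r$. So we need only show that $d(x,o)+\tilde r(y)\ge d(x,y)$ for a protected pair, taken in either order.

This is clear if $d(x,o)=D$ or $\tilde r(y)=D$. Otherwise $\mathrm{gap}(x,o)\le q^{H-1}$, $y\notin B$, and $J(y)<H$. The first two facts give $\mathrm{gap}(x,y)>q^{H-1}$, so $d(x,y)=D$. By (3), $J(x)=H$. Then $1=r(o)\ge2H-1-d(x,o)$, and so
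$$d(x,o)+\tilde r(y)\ge(2H-2)+1=D.$$
This proves (6).

In such a strand $d'(x,o)\le\tilde r(x)\le D$. Also $\tilde r(x)=r(x)$ unless $\mathrm{gap}(x,o)\le3q^{H-1}$, which leaves at most $7q^{H-1}$ exceptions per strand. Altogether,
$$\mathrm{cost}'(X,Z)\le n+3\sum_x(r(x)-1)+14Hbn+2Hbn\le(1+36a+34Hb)\,n.\qquad\Box$$

The proof uses only the bound on $\sum_y\ell(y)$. It therefore holds even if the head may reverse direction at will, as long as it makes at most $pn$ steps.

### 5.2 The Certifiable Ratio

**Theorem 5.2** *Fix $\gamma\in(0,1)$ and $\epsilon>0$, and let $H=\lceil1/\gamma\rceil$. Assume $k\le n^{1-\Omega(1)}$ and $2H\le\Delta\le n^{O(1)}$, with $n$ sufficiently large.*

*(a) With memory $\tilde O(k(n/k)^\gamma)$, zero-error algorithms achieve the ratio $2H+\epsilon$ with $k$ centers in two passes, and with $\tilde O(k)$ centers in one pass.*

*(b) If $ps\le k(n/k)^\gamma n^{o(1)}$, there is a stream on which no set of $kn^{o(1)}$ centers has a $(p,s)$-scannable proof of ratio $2H-\epsilon$. Against the discrete optimum, the same holds for the ratio $2H-1-\epsilon$.*

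**Proof:** Part (a) follows from Theorems 4.2 and 4.3, since $1/H\le\gamma$.

For (b), note that $\gamma<1/(H-1)$. Choose $\gamma'$ strictly between these two numbers, and let $q=\lceil(n/k)^{\gamma'}\rceil$. Since $n/k\ge n^{\Omega(1)}$, both $a$ and $b$ in Theorem 5.1 tend to zero. Whatever the scannable set $E$ and the centers $C$, some input agrees with $d$ on $E$ and gives $C$ a ratio of at least $D-o(1)$. $\Box$

For example, with memory $\tilde O(\sqrt{nk})$ the threshold is 4. It stays 4 for every memory bound $k(n/k)^\gamma$ with $1/2\le\gamma<1$.

**Remark** For sums of squared distances, the threshold is $4H^2$ if only stored points are counted as memory. For the lower bound, (4) shows that $r=1$ on all but $o(n)$ points. So $Z$ costs $(1+o(1))n$, while $C$ costs $(4H^2-o(1))n$. For the upper bound, Select never uses the triangle inequality and can be run on squared distances. Minkowski's inequality applied to (2) gives $\|u_i\|_2\le(1+5\eta)(\|u_{i-1}\|_2+2\|d(\cdot,Z)\|_2)$. It applies in the same way to $C_Z$. The second pass keeps one counter for each choice of $k$ centers from $R$.

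**Theorem 5.3** *There is a constant $c$ such that the following holds when $\Delta=n$, $s\ge2$ and $ps\ge k\log^cn$. The least $\alpha$ for which every input has $k$ centers with a $(p,s)$-scannable proof of ratio $\alpha$ is*
$$\Theta\Big(1+\frac{\log(n/k)}{\log(ps/k)}\Big).$$
*This holds for either notion of optimum. The lower bound needs only $ps\ge2k$.*

**Proof:** For the lower bound, take $K=k$ and $q=\lceil ps/k\rceil$, so that $a\le1$. If $n/k<68q$, there is nothing to prove. Otherwise let $H\ge2$ be the largest integer with $34Hq^{H-1}\le n/k$. Then $H=\Omega(\log(n/k)/\log q)$ and $b\le1/(34H)$. Theorem 5.1 with $D=2H-1$ gives a ratio of $\Omega(H)$.

For the upper bound, let $S=p(s-1)$ and
$$H=\max\{1,\lceil2\log(n/k)/\log(S/k)\rceil\}.$$
The algorithm of Theorem 4.2(b) then needs memory $\tilde O(k\sqrt{S/k})$, which is at most $S$ if $c$ is large. Fix a run that obeys this bound. By Lemma 2.1, its queries form a proof of ratio $O(H)$.

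Give each stored point one of $S$ slots for the whole of its stay. In every queried pair, one point occupies a slot when the other arrives. Split the slots into $p$ groups of $s-1$. In pass $j$, replay the $j$th group of slots, and use the remaining place for the arriving point. Every queried pair is then held together in some pass. $\Box$

### 5.3 Algorithms That May Err

The metrics $d'$ come from a small family, and this has consequences for Monte Carlo algorithms. For $k$-Center, $O(k)$ points of memory maintain a constant ratio at all times [8]. For $k$-Median, no fixed amount of memory does so.

**Theorem 5.4** *Fix $k$, $s$ and $\alpha\ge1$. Consider any randomized one-pass algorithm that holds at most $s$ points and maintains $k$ centers. There is an infinite stream of bounded aspect ratio, fixed in advance, on which with probability 1 its ratio to the discrete optimum exceeds $\alpha$ infinitely often.*

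**Proof:** Take
$$q=36\lceil s/k\rceil,\qquad H=\lceil4\alpha\rceil+1,\qquad D=2H-1,\qquad n=34Hkq^{H-1}.$$
With $p=1$ and $K=k$, Theorem 5.1 gives a ratio greater than $2\alpha$.

The metric $d'$ is determined by $r$. By (5), the nonnegative integers $(r(x)-1)/2$ sum to at most $n$. So $d'$ lies in a fixed family $\mathcal F$ of at most $\binom{2n}{n}\le4^n$ metrics.

Build the stream in epochs. Each epoch uses $n$ new locations, at distance $D$ from all earlier ones. Their metric is drawn uniformly and independently from $\mathcal F$. The locations appear in order, each repeated $T=\max\{1,Dt\}$ times, where $t$ is the length of the stream before the epoch.

Condition on the past and on the algorithm's coins, and imagine that the epoch used the metric $d$. Regard a location as held whenever one of its copies is held. The imagined run is then a one-pass schedule with memory $s$ on the $n$ locations. Centers from earlier epochs may be replaced by locations of this epoch without increasing the cost on this epoch. Theorem 5.1 now supplies a metric $d'\in\mathcal F$.

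With probability at least $4^{-n}$, this is the metric actually drawn. In that case the real run coincides with the imagined one. Let $V\ge1$ be the discrete optimum of $d'$. At the end of the epoch the algorithm pays more than $2\alpha TV$, while the discrete optimum of the whole prefix is at most $TV+Dt\le2TV$.

So every epoch ends in failure with conditional probability at least $4^{-n}$. Almost surely, infinitely many epochs do. By Fubini's theorem, the same is true for some fixed sequence of metrics. $\Box$
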